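\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\allowdisplaybreaks

\title{On the Minimax Sample Complexity of Risk-Averse Reinforcement Learning with Expected Conditional Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected conditional risk measures (ECRMs) penalize the tail of every one-step cost while retaining a dynamic programming structure. Natural policy gradient (NPG) methods converge globally for ECRMs built from the mean and Conditional Value-at-Risk (CVaR) \citep{yy}, but it has not been known how many samples these problems require. We determine this number, up to logarithmic factors, for every monotone law-invariant one-step risk measure. The effects of the horizon and of risk aversion turn out to add. For mean-CVaR with weight $\lambda$ and level $\alpha$, an MDP with $S$ states, $A$ actions and effective horizon $H$ requires $\widetilde\Theta(SA(H^3+\lambda^2H^2/\alpha)/\epsilon^2)$ samples for small $\epsilon$, and NPG on the empirical model attains this rate. Planning in the empirical model does not suffice in general: we construct a coherent risk measure for which every empirically optimal policy loses $\Omega(H/\log S)$ at a sample size where the minimax loss is $\widetilde O(\sqrt{H^3/S})$.
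\end{abstract}

\noindent{\bf Keywords:} Reinforcement Learning, Expected Conditional Risk Measures, Natural Policy Gradient, Minimax Lower Bounds

\section{Introduction}
A decision-maker who cares about rare losses has to collect enough data to see them, so risk aversion in reinforcement learning (RL) has a statistical price. The reference point is the risk-neutral Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. There, $\widetilde\Theta(SAH^3/\epsilon^2)$ samples from a generative model are necessary and sufficient, and solving the empirical model is optimal \citep{azar,aky,li,zc}. In the risk-averse bounds known to us, the CVaR level $\alpha$ enters as a factor. For static CVaR, the minimax regret grows by $\alpha^{-1/2}$ \citep{wks}, and the sample bounds of \citet{cl} carry the squared Lipschitz constant of the risk measure. For nested CVaR with $\alpha\le1/2$, \citet{dkz} proved a lower bound of order $SAH^4/(\alpha\epsilon^2)$, and \citet{mt} showed that a factor $\alpha^{-2}$ is unavoidable.

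Expected conditional risk measures (ECRMs) are a third model \citep{hp,ys}. For mean-CVaR ECRMs, \citet{yy} proved linear convergence of an entropy-regularized natural policy gradient (NPG) method on an augmented MDP. They derived a sample bound of $\widetilde O(SAIH^8/\epsilon^2)$, where $I$ is the resolution of a grid and the dependence on $\alpha$ is not tracked. The augmented costs have size $1+\lambda/\alpha$, so even the optimal risk-neutral results ask for $(1+\lambda/\alpha)^2H^3/\epsilon^2$ samples per pair when applied to that MDP. We know of no lower bound that reflects the risk measure of an ECRM.

We settle how far this guarantee can be improved. First, we prove a lower bound and an upper bound that match up to logarithmic factors in the sample size, for every monotone law-invariant one-step risk measure (Theorems \ref{thm:lower} and \ref{thm:upper}). For mean-CVaR they give $(H^3+\lambda^2H^2/\alpha)/\epsilon^2$ samples per pair, so risk aversion does not change the rate as long as $\alpha\ge\lambda^2(1-\gamma)$. Second, we show that the NPG updates of \citet{yy} attain this rate when they reuse one data set (Theorem \ref{thm:npg}), whereas uniformly accurate policy evaluation is more expensive (Proposition \ref{prop:critic}). Third, we show that solving the empirical model can be far from optimal for other coherent risk measures (Theorem \ref{thm:plugin}). The reason is that an ECRM measures risk before the next action is drawn. A whole decision rule is therefore optimized inside the risk measure, and it can overfit. Our general upper bound avoids this by learning the rule again from fresh samples.

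\section{Preliminaries}\label{sec:pre}
We consider a discounted MDP $(\cS,\cA,C,P,\gamma)$ with $S=|\cS|$, $A=|\cA|\ge2$ and $\gamma\in[1/2,1)$. The cost $C(s,a)$ is deterministic and lies in a finite set $\cY$ with $\{0,1\}\subseteq\cY\subset[0,1]$. A \emph{learner} knows everything except $P$. It queries pairs $(s,a)$, possibly adaptively, receives independent samples from $P(\cdot|s,a)$, and outputs a policy.

\paragraph{Notation.} We write $x=(s,a)\in\cX=\cS\times\cA$ and $P_x=P(\cdot|s,a)$. A \emph{rule} is a map $\sigma:\cS\to\Delta(\cA)$. For $p\in\Delta(\cS)$, the law of $(s,a)$ with $s\sim p$ and $a\sim\sigma(\cdot|s)$ is $p\sigma$. Expectations are written $pf$ and $p\sigma F$. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences.

\subsection{One-Step Risk Measures}
A one-step risk measure is a map $\varrho:\Delta(\cY)\to[0,1]$ that is nondecreasing under first-order stochastic dominance and gives the value $y$ to the point mass at $y$. We assume neither convexity nor continuity. The main example is mean-CVaR,
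\begin{equation}\label{eq:cvar}
\varrho=(1-\lambda)\E+\lambda\CVaR_\alpha,\qquad \CVaR_\alpha(X)=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\alpha\E[X-\eta]_+\Big\},
\end{equation}
with $\lambda\in[0,1]$ and $\alpha\in(0,1)$ \citep{ru}.

Following \citet{dl}, we describe the difficulty of estimating $\varrho$ by its Hellinger modulus
\[
\omega(r)=\sup\{\varrho(\nu)-\varrho(\mu):d(\mu,\nu)\le r\},\qquad d(\mu,\nu)=\arccos\sum_y\sqrt{\mu(y)\nu(y)}.
\]
The distance $d$ does not increase when the same map is applied to both laws. It is the geodesic distance between $\sqrt\mu$ and $\sqrt\nu$ in the nonnegative part of the unit sphere. Subdividing geodesics, and using the product formula for the Hellinger affinity, gives
\begin{equation}\label{eq:hell}
\omega(kr)\le\lceil k\rceil\,\omega(r),\qquad \mathrm{TV}(\mu^{\otimes n},\nu^{\otimes n})\le\sqrt{1-\cos^{2n}d(\mu,\nu)}\le\sqrt n\,d(\mu,\nu).
\end{equation}
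For coherent risk measures, Bernoulli costs determine the modulus. The proof is in Appendix \ref{app:pre}.

\begin{proposition}[Modulus of a Coherent Risk Measure]\label{prop:mod}
Let $\varrho$ be a law-invariant coherent risk measure on the bounded random variables of an atomless space. Let $\varphi(u)$ be the risk of a Bernoulli$(u)$ cost, and put $\psi(r)=\sup_{0<u\le1}\varphi(u)\min\{1,r/\sqrt u\}$. Then $\psi(r)/3\le\omega(r)\le2\psi(r)$ for every $\cY$. For mean-CVaR,
\[
\lambda\min\{1,r/\sqrt\alpha\}\le\psi(r)\le r+\lambda\min\{1,r/\sqrt\alpha\}.
\]
\end{proposition}

\subsection{Expected Conditional Risk Measures}
Policies may be randomized and history-dependent. Together with $a_t$, a policy may draw an auxiliary variable from a finite set, which becomes part of the history. Given the history up to and including step $t$, the pair $x_{t+1}$ has law $P_{x_t}\sigma_t$ for a rule $\sigma_t$ determined by that history. Write $\varrho(p\sigma)$ for the risk of $C$ under $p\sigma$. The ECRM objective is
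\[
J^\pi(s)=\E\Big[C(x_1)+\sum_{t\ge1}\gamma^t\varrho(P_{x_t}\sigma_t)\,\Big|\,s_1=s\Big],\qquad J^*(s)=\inf_\pi J^\pi(s).
\]
For every $W:\cX\to\mathbb R$, telescoping gives
\begin{equation}\label{eq:tele}
J^\pi(s)=\E[C(x_1)+\gamma W(x_1)]+\sum_{t\ge1}\gamma^t\,\E\big[\varrho(P_{x_t}\sigma_t)+\gamma P_{x_t}\sigma_tW-W(x_t)\big].
\end{equation}
Let $B(p,W)=\inf_\sigma\{\varrho(p\sigma)+\gamma p\sigma W\}$. The map $W\mapsto(B(P_x,W))_x$ is a $\gamma$-contraction of $[0,H]^{\cX}$. If $W^*$ is its fixed point, then \eqref{eq:tele} shows that $J^*(s)=\min_a\{C(s,a)+\gamma W^*(s,a)\}$.

For mean-CVaR, exchanging the minima over $\sigma$ and $\eta$ yields
\begin{equation}\label{eq:h}
\begin{gathered}
B(p,W)=\min_{\eta\in[0,1]}\{\lambda\eta+p\,h^W_\eta\},\\
h^W_\eta(s)=\min_a\Big\{(1-\lambda)C(s,a)+\frac\lambda\alpha[C(s,a)-\eta]_++\gamma W(s,a)\Big\}.
\end{gathered}
\end{equation}
This is the Bellman equation of the augmented MDP of \citet{ys} and \citet{yy}. That MDP has states $(s,\eta)$, actions $(a,\eta')$ and costs $(1-\lambda)C+\frac\lambda\alpha[C-\eta]_++\gamma\lambda\eta'$, except that the first step costs $C+\gamma\lambda\eta'$. With $\eta$ ranging over $[0,1]$, its optimal values are $h^{W^*}_\eta(s)$ and, at the first step, $J^*(s)$. The NPG method restricts $\eta$ to the grid $\{0,1/I,\dots,1\}$. We denote the augmented objective by $\bar J^\pi$. By \eqref{eq:cvar} we have $\bar J^\pi\ge J^\pi$, so lower bounds on $J^\pi-J^*$ also hold for $\bar J^\pi-J^*$.

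\section{Minimax Sample Complexity of ECRM-Based Reinforcement Learning}\label{sec:main}
In this section, we show that the best possible suboptimality with $N$ samples per pair is
\[
\cE(N)=\min\Big\{H,\sqrt{H^3/N}\Big\}+H\,\omega\big(N^{-1/2}\big).
\]
The first term is the risk-neutral rate. The second is the error of estimating one risk, paid once per step. We prove Theorem \ref{thm:upper} below and give the remaining proofs in Appendix \ref{app:main}.

\subsection{Matching Bounds for General One-Step Risk Measures}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $S\ge2|\cY|$ and $N\ge1$. For every one-step risk measure and every learner that makes at most $NSA$ queries, there is an MDP on which the output $\widehat\pi$ satisfies
\[
\E\,\|J^{\widehat\pi}-J^*\|_\infty\ge\cE(N)/c.
\]
For coherent $\varrho$, the condition $S\ge4$ suffices and the costs can be taken in $\{0,1\}$.
\end{theorem}

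\begin{theorem}[Upper Bound]\label{thm:upper}
Let $N\ge2$ be an integer, let $\delta\in(0,1)$, and put $L=c_0\ln^6(2SAN/\delta)$ for a large absolute constant $c_0$. For every one-step risk measure, there is a learner that draws $2N$ samples per pair and, on every MDP, satisfies with probability at least $1-\delta$
\[
\|J^{\widehat\pi}-J^*\|_\infty\le2\,\cE(N/L).
\]
\end{theorem}

With $\delta=1/N$, Theorem \ref{thm:upper} bounds the expected loss by $3\cE(N/L)$. The two theorems thus differ only by a constant in the loss and a polylogarithmic factor in the sample size. Theorem \ref{thm:upper} concerns samples only, and we make no claim about its running time for general $\varrho$.

\begin{remark}[Explicit sample complexities]\label{rem:rates}
By Proposition \ref{prop:mod}, the number of samples needed for expected loss $\epsilon\le\lambda H/c$ under mean-CVaR is
\begin{equation}\label{eq:rate}
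\widetilde\Theta\Big(\frac{SA}{(1-\gamma)^3\epsilon^2}+\frac{\lambda^2SA}{\alpha(1-\gamma)^2\epsilon^2}\Big).
\end{equation}
The second term disappears once $\epsilon\ge8\lambda H$. The grid $\{0,1\}$ is exact on the hard instances, so the factor $1/\alpha$ is not caused by discretization. For a coherent measure with $\varphi(u)=u^\theta$, $0<\theta\le1$, the count for small $\epsilon$ is $\widetilde\Theta(SA(H^3/\epsilon^2+(H/\epsilon)^{1/\theta}))$. In general, the minimax loss of a coherent ECRM tends to zero if and only if $\varphi(0+)=0$.
\end{remark}

To describe the learner, let $0=y_0<\dots<y_K=1$ list the values of $C$ together with $0$ and $1$, so that $K\le SA+1$. For $W\in[0,H]^{\cX}$, define
\[
V^W(s)=\min_aW(s,a),\qquad g^W=(g_0,\dots,g_K)=\Big(\frac{W-V^W}{2H},\ \mathbf 1\{C\ge y_1\},\dots,\mathbf 1\{C\ge y_K\}\Big).
\]
The rule $\sigma$ affects $\varrho(p\sigma)+\gamma p\sigma W$ only through the vector $p\sigma g^W$. Let $\vartheta(b)=\arcsin\sqrt b$. For $b,b'\in[0,1]^{K+1}$, write $b'\preceq_rb$ if $\vartheta(b'_k)\le\vartheta(b_k)+r$ for all $k$. For scalars $b,b'\in[0,1]$ we have (see Appendix \ref{app:main})
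\begin{equation}\label{eq:angle}
b'\le b+r\sqrt{b(1-b)}+r^2\quad\Longrightarrow\quad\vartheta(b')\le\vartheta(b)+4r.
\end{equation}

When $N\ll S$, the vectors $p\sigma g^W$ cannot be estimated for all rules at once. The key lemma shows that the \emph{set} of attainable vectors can still be estimated, up to domination and with no dependence on $S$.

\begin{lemma}\label{lem:transfer}
Fix $p$ and $W$, and let $\widehat p$ be the empirical law of $N\ge2$ draws from $p$. Let $r^2\ge c\ln^5(2KN/\delta)/N$. With probability at least $1-\delta$, the following holds for both orderings $(p',p'')$ of $p$ and $\widehat p$: for every rule $\sigma$ there is a rule $\sigma'$ with $p'\sigma'g^W\preceq_rp''\sigma g^W$.
\end{lemma}

The rule $\sigma'$ depends on the unknown $p$. The next lemma learns a substitute for it, and the one after converts errors in the tails into an error in the risk.

\begin{lemma}\label{lem:realize}
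Fix $p$, $W$ and $b\in[0,1]^{K+1}$ such that $p\sigma g^W\le b$ for some rule $\sigma$. Let $r^2\ge64\ln(2(K+1)/\delta)/N$. From $N$ draws of $p$, Algorithm \ref{alg} in Appendix \ref{app:alg} returns a rule $\bar\sigma$ with $p\bar\sigma g^W\preceq_{4r}b$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:tails}
Let $0<r\le1/2$, and let $\mu,\nu$ be laws on $\{y_0,\dots,y_K\}$ with $\vartheta(\nu([y_k,1]))\le\vartheta(\mu([y_k,1]))+r$ for all $k\ge1$. Then $\varrho(\nu)\le\varrho(\mu)+\omega\big(3r\sqrt{\ln(e/r)}\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $r^2=c_1\ln^5(2SAN/\delta)/N$, where $c_1$ is a large absolute constant and $c_0$ is large compared with $c_1$. If $N<LH$, then $\cE(N/L)\ge H$ and there is nothing to prove. Otherwise $r\sqrt H\le1/10$, and both $30r$ and $15r\sqrt{\ln(e/(5r))}$ are at most $\sqrt{L/N}$. Write $\bar\omega=\omega(\sqrt{L/N})$. The learner proceeds as follows.
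\begin{enumerate}
\item It forms $\hP$ from $N$ samples per pair and solves $\hW(x)=B(\hP_x,\hW)$. Let $V=V^{\hW}$, $g=g^{\hW}$ and $\hJ(s)=\min_a\{C(s,a)+\gamma\hW(s,a)\}$.
\item For each $x$, it picks a rule $\widehat\sigma_x$ within $1/N$ of the infimum in $B(\hP_x,\hW)$. It lets $b_x$ be the largest vector with $b_x\preceq_r\hP_x\widehat\sigma_xg$.
\item It runs Algorithm \ref{alg} with target $b_x$ on $N$ fresh draws from $P_x$ and obtains $\bar\sigma_x$.
\end{enumerate}
The policy $\widehat\pi$ starts with an action attaining $\hJ(s_1)$ and then uses $\sigma_t=\bar\sigma_{x_t}$.

\emph{Step 1: concentration.} Let $v_x=\mathrm{Var}_{P_x}(V)$. We claim that with probability at least $1-\delta/2$, for all $x$,
\begin{equation}\label{eq:V}
|(P_x-\hP_x)V|\le r\sqrt{v_x}+Hr^2,
\end{equation}
and the conclusion of Lemma \ref{lem:transfer} holds for $P_x$, $\hP_x$ and $g$. We use the leave-one-out device of \citet{aky}. For $u\in[0,H]$, let $W^{x,u}$ be the fixed point of the empirical operator with its coordinate $x$ replaced by the constant $u$. It is independent of the samples at $x$, and $\hW=W^{x,\hW(x)}$. By contraction, $\|W^{x,u}-W^{x,u'}\|_\infty\le|u-u'|$.

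Apply Bernstein's inequality and Lemma \ref{lem:transfer} to $W^{x,u}$ for all $x$ and all $u\in\{0,H/N,\dots,H\}$. A union bound gives both assertions for these functions, with $r/2$ in place of $r$. Now take the $u$ nearest to $\hW(x)$. Replacing $W^{x,u}$ by $\hW$ changes $V^W$ and its standard deviation by at most $H/N$. It changes $g_0$ by at most $1/N$, and hence each angle by at most $4/\sqrt N$, by \eqref{eq:angle}. The claim follows because $c_1$ is large.

On this event, each target $b_x$ is feasible for $P_x$. By Lemma \ref{lem:realize}, outside a further event of probability $\delta/2$, we have $P_x\bar\sigma_xg\preceq_{5r}\hP_x\widehat\sigma_xg$ for all $x$.

\emph{Step 2: Bellman residuals.} Let $\Phi(p,\sigma)=\varrho(p\sigma)+2\gamma H\,p\sigma g_0$ and $R(p)=\inf_\sigma\Phi(p,\sigma)$. Then $B(p,\hW)=\gamma pV+R(p)$. Also $R(p)\le1$, because some rule has $g_0=0$. Suppose that $\Phi(p'',\sigma)\le2$ and $p'\sigma'g\preceq_{5r}p''\sigma g$. Then $p''\sigma g_0\le1/(\gamma H)$ and $\sqrt{p'\sigma'g_0}\le\sqrt{p''\sigma g_0}+5r$. Together with Lemma \ref{lem:tails}, this gives
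\[
\Phi(p',\sigma')-\Phi(p'',\sigma)\le\bar\omega+20r\sqrt H+50Hr^2\le\bar\omega+25r\sqrt H.
\]
We apply this once to rules approaching $R(P_x)$ and once to $\widehat\sigma_x$, obtaining
\[
R(\hP_x)\le R(P_x)+\bar\omega+25r\sqrt H,\qquad \Phi(P_x,\bar\sigma_x)\le R(\hP_x)+\bar\omega+26r\sqrt H.
\]
For $W=\hW$, the residual in \eqref{eq:tele} is
\[
\varrho(P_x\sigma)+\gamma P_x\sigma\hW-\hW(x)=\Phi(P_x,\sigma)-R(\hP_x)+\gamma(P_x-\hP_x)V.
\]
Put $e_x=r\sqrt{v_x}+\bar\omega+27r\sqrt H$. By \eqref{eq:V}, the residual is at least $-e_x$ for every $\sigma$, and it is at most $e_x$ for $\sigma=\bar\sigma_x$.

\emph{Step 3: total variance.} We need a version of the bound of \citet{azar} that holds under every policy. By \eqref{eq:V}, $\hW(x)\le P_xV+1+r\sqrt{v_x}+Hr^2$. Since $\hW(x)$ and $P_xV$ lie in $[0,H]$,
\[
v_x\le P_xV^2-\hW(x)^2+2H\big(1+r\sqrt{v_x}+Hr^2\big).
\]
Using $2Hr\sqrt{v_x}\le v_x/2+2H^2r^2$, we get $v_x\le2(P_xV^2-\hW(x)^2)+5H$. Fix any policy and put $m_t=\E\hW(x_t)^2\in[0,H^2]$. Then $\E P_{x_t}V^2\le m_{t+1}$, and summation by parts gives $\sum_{t\ge1}\gamma^t(m_{t+1}-m_t)\le H^2$. Hence $\sum_t\gamma^t\E v_{x_t}\le7H^2$. By the Cauchy--Schwarz inequality,
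\begin{equation}\label{eq:var}
\sum_{t\ge1}\gamma^t\,\E\sqrt{v_{x_t}}\le3H^{3/2}.
\end{equation}
Thus $\sum_t\gamma^t\E e_{x_t}\le30rH^{3/2}+H\bar\omega\le\cE(N/L)$ under every policy. Eq.~\eqref{eq:tele} now yields
\begin{equation}\label{eq:sandwich}
J^*\ge\hJ-\cE(N/L)\qquad\text{and}\qquad J^{\widehat\pi}\le\hJ+\cE(N/L),
\end{equation}
which proves the theorem. The first inequality uses only the first batch of samples.
\end{proof}

\subsection{Risk-Averse NPG Algorithms with Sample Reuse}
For mean-CVaR, the second batch is unnecessary. We run the exact updates of \citet{yy} on the augmented MDP built from $\hP$, starting from the uniform policy. In their notation we choose
\[
I=N,\qquad\tau=\frac1{N\ln(A(N+1))},\qquad\kappa_1=1-\gamma,\qquad\kappa_2=\gamma,\qquad\beta=\frac{1-\gamma}\tau.
\]
Both the first-step policy and the stationary policy are then updated by $\pi^{(k+1)}\propto\exp(-Q_\tau^{(k)}/\tau)$, where $Q^{(k)}_\tau$ is the corresponding soft $Q$-function in the empirical model.

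\begin{theorem}[Minimax Optimality of Risk-Averse NPG]\label{thm:npg}
Let $\varrho$ be mean-CVaR and let $N\ge L\max\{H,1/\alpha\}$. With probability at least $1-\delta$, every iterate with $k\ge cH\ln(N/\alpha)$ satisfies, in the true MDP,
\[
\|\bar J^{\pi^{(k)}}-J^*\|_\infty\le c\sqrt{\frac{LH^3}N}+c\lambda H\sqrt{\frac L{\alpha N}}.
\]
\end{theorem}

This attains \eqref{eq:rate}. If $N<L/\alpha$, one can run the method with $\lambda=0$, which adds at most $\lambda H$ to $J^\pi-J^*$ and is again of the order $\cE(N/L)$.

Theorem \ref{thm:npg} does not ask that the early iterates be evaluated accurately. The inexact analysis of \citet[Theorem 5]{yy} does, and this requirement alone exceeds the minimax cost.

\begin{proposition}[Cost of Uniformly Accurate Policy Evaluation]\label{prop:critic}
Fix any grid resolution $I\ge1$ and any $\tau\ge0$. Every estimator of the first-step soft $Q$-function of the uniform augmented policy that uses $n$ queries has, on some three-state MDP, sup-norm error at least $\frac{\lambda}{200\alpha}\min\{H,\sqrt{H^3/n}\}$ with probability at least $1/4$.
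\end{proposition}

\begin{remark}[Limit of the approach through inexact evaluation]
Remark 3 of \citet{yy} requires evaluation error of order $\epsilon/H^2$. For small $\epsilon$, meeting this tolerance at the uniform initial policy takes $\Omega(\lambda^2H^7/(\alpha^2\epsilon^2))$ samples, whichever estimator is used. On the same MDPs, Theorem \ref{thm:npg} needs $\widetilde O((H^3+\lambda^2H^2/\alpha)/\epsilon^2)$ samples for the entire run.
\end{remark}

\section{An Example Where Empirical Planning Fails}\label{sec:example}
Theorem \ref{thm:npg} suggests handling other risk measures in the same way, by optimizing the empirical model. This fails even for a coherent measure that is easy to estimate. Let
\begin{equation}\label{eq:bad}
\varrho(X)=\max_{u\in[1/10,1]}\Big\{\frac1{10u}\CVaR_u(X)+\Big(1-\frac1{10u}\Big)\CVaR_{1/20}(X)\Big\}.
\end{equation}
This is a maximum of CVaR mixtures, so it is coherent and law-invariant. It is a positively homogeneous relative of the adjusted expected shortfall of \citet{bmw}. Since $\varphi(u)\le\min\{1,20u\}$, Proposition \ref{prop:mod} gives $\omega(r)\le9r$, and its minimax rate is the risk-neutral one.

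\begin{theorem}[Suboptimality of Empirical Planning]\label{thm:plugin}
Let $\varrho$ be given by \eqref{eq:bad}. For every even $S\ge12$, there is an MDP with $S$ states and two actions that has the following property. Suppose that $cS\ln S\le N\le S^2/c$, and let $\widehat\pi$ be any optimal policy of the empirical model built from $N$ samples per pair. Then
\[
\E\,\|J^{\widehat\pi}-J^*\|_\infty\ge\frac{HS}{cN}.
\]
\end{theorem}

For $N$ of order $S\ln S$, empirical planning has used more than $S^2$ samples and still loses $\Omega(H/\ln S)$. The learner of Theorem \ref{thm:upper} loses $\widetilde O(\sqrt{H^3/S})$. Every transition has been observed with high probability, and no choice among ties helps. Dimension-dependent failures of empirical minimization are known in stochastic convex optimization \citep{feldman}, but they do not occur in risk-neutral MDPs.

The MDP runs in cycles of three steps. Let $S=2m+10$ and
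\[
z_j=0.2+\frac{0.04j}m\quad(0\le j\le m),\qquad\zeta_j=\frac{z_{j-1}+z_j}2,\qquad f(Z)=\frac1{m+1}\sum_{j=0}^m[z_j-Z]_+.
\]
At a root state, the first action has cost $0$ and leads to one of $m+4$ middle states, with the probabilities below. At a middle state, the action selects a number $Z$ from that state's menu.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Probability & $0.08$ & $0.04$ & $0.24$ & $0.24$ & $0.4/m$ for each $j=1,\dots,m$\\
Menu & $\{0\}$ & $\{0.1\}$ & $\{0.1,1\}$ & $\{0.14,1\}$ & $\{\zeta_j,1\}$\\
\bottomrule
\end{tabular}
\end{center}
Selecting $Z$ costs $1-Z$ and leads to a state of cost $10^{-4}(1-f(Z))$, which returns to the root. The second root action costs $1$ and leads to an absorbing state of cost $1$, so no optimal policy uses it.

We show in Appendix \ref{app:example} that an optimal rule gives every $\zeta_j$ the same mass. The empirical optimum therefore selects $\zeta_j$ with a probability inversely proportional to the observed frequency of state $j$. The reciprocal is convex, so the true masses are biased upward by a relative amount of order $m/N$. These biases add up over $j$.

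\section{Conclusions}
We determined the sample complexity of ECRM-based RL with a generative model, up to logarithmic factors, for every monotone law-invariant one-step risk measure. Risk-averse NPG with sample reuse reaches this limit for mean-CVaR, while empirical planning can miss it for other coherent measures. We have not tried to optimize the logarithmic factors. It remains open whether the same additive rate holds for on-policy sampling or for restricted policy classes.

\appendix
\section{Omitted Proofs in Section \ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Proposition \ref{prop:mod}]
By \citet{kus} and \citet{jst}, there is a family of nondecreasing concave functions $G:[0,1]\to[0,1]$, with $G(0)=0$ and $G(1)=1$, such that
\[
\varrho(\mu)=\sup_G\int_0^1G\big(\mu((y,1])\big)\,dy.
\]
In particular $\varphi=\sup_GG$. Suppose $d(\mu,\nu)\le r$, fix $y$, and let $p=\mu((y,1])$ and $q=\nu((y,1])$. The distance between Bernoulli$(p)$ and Bernoulli$(q)$ is $|\vartheta(q)-\vartheta(p)|$, so $\sqrt q-\sqrt p\le r$. If $q>p$, concavity gives
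\[
G(q)-G(p)\le G(q)(1-p/q)\le\varphi(q)\min\{1,2r/\sqrt q\}\le2\psi(r).
\]
Integrating over $y$ gives $\omega(r)\le2\psi(r)$. Conversely, Bernoulli$(u)$ is within $\pi\sqrt u/2$ of the point mass at $0$. By \eqref{eq:hell}, $\varphi(u)\le\lceil\pi\sqrt u/(2r)\rceil\,\omega(r)\le3\max\{1,\sqrt u/r\}\,\omega(r)$.

For mean-CVaR, $\varphi(u)=(1-\lambda)u+\lambda\min\{1,u/\alpha\}$. The choice $u=\alpha$ gives the lower bound on $\psi$. The upper bound follows from $\min\{1,u/\alpha\}\le\min\{1,\sqrt{u/\alpha}\}$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:main}}\label{app:main}
We begin with a testing bound of the type used for bandits by \citet{mannor}.

\begin{lemma}\label{lem:test}
Let $N\ge1$, and let $\mu,\nu$ be laws on a finite set with $d(\mu,\nu)\le d_N:=1/(450\sqrt N)$. Draw $a_1^*,\dots,a_m^*\in\cA$ and $\iota\in\{1,\dots,m\}$ independently and uniformly. A query $(i,a)$ returns a sample of $\mu$ if $a=a_i^*$ and of $\nu$ otherwise. Suppose a procedure knows $\iota$ and makes, in expectation, at most $3NA$ queries with $i=\iota$. Then it guesses $a_\iota^*$ with probability at most $11/16$.
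\end{lemma}

\begin{proof}
Abort the procedure if it is about to exceed $48NA$ queries at $\iota$. This happens with probability at most $1/16$. Condition on $\iota$ and on $a_i^*$ for $i\ne\iota$. Let $\Pr_a$ be the law under $a_\iota^*=a$, and let $\Pr_0$ be the law under which all actions at $\iota$ follow $\nu$. Put $k=\lceil768N\rceil$. Let $E_a$ be the event that the truncated procedure guesses $a$ or queries $(\iota,a)$ more than $k$ times.

If all samples are drawn in advance, $E_a$ depends on those of $(\iota,a)$ only through the first $k$. By \eqref{eq:hell}, $\Pr_a(E_a)\le\Pr_0(E_a)+\sqrt k\,d_N\le\Pr_0(E_a)+1/16$. At most $1+48NA/k\le1+A/16$ of the events $E_a$ occur together. Hence the average of $\Pr_a(E_a)$ over $a$ is at most $1/A+1/8\le5/8$. Adding the probability of aborting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $N\ge H$, because a smaller budget is a special case and $\cE(N)\le2H\le2\cE(H)$. Let $m=S-|\cY|\ge S/2$. We use two random families of MDPs. Each has decision states $1,\dots,m$ of cost $0$ with hidden actions $a_i^*$, and in each we bound the loss averaged over these states. The learner does not see $\iota$, so it makes on average at most $NSA/m\le2NA$ queries there.

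\emph{The risk term.} Take $\mu,\nu\in\Delta(\cY)$ with $d(\mu,\nu)\le d_N$ and $\varrho(\nu)\ge\varrho(\mu)$. For each $y\in\cY$, add a state of cost $y$ that leads to a uniformly random decision state. From $(i,a)$ the process moves to the state of cost $y$, where $y\sim\mu$ if $a=a_i^*$ and $y\sim\nu$ otherwise. Let $\Pr(T=k)=(1-\gamma^2)\gamma^{2(k-1)}$ for $k\ge1$. The average loss is
\[
(\varrho(\nu)-\varrho(\mu))\,\frac{\gamma}{1-\gamma^2}\,\Pr(\text{the $T$-th decision is not the hidden action}).
\]
Run the learner, and then simulate its policy up to the $T$-th decision, using $\iota$ as the state of that decision. This is a valid simulation, since that state is uniform and independent of the past. It takes at most $H\le N$ further queries in expectation. By Lemma \ref{lem:test}, the probability above is at least $5/16$. Taking the supremum over $\mu,\nu$ and using $\omega(d_N)\ge\omega(N^{-1/2})/450$, we obtain a loss of at least $H\omega(N^{-1/2})/c$.

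\emph{The horizon term.} We use the self-loop of \citet{azar} with a delay. From $(i,a)$ the process leaves with probability $p$ if $a=a_i^*$ and with probability $q$ otherwise, and it stays at $i$ if it does not leave. On leaving, it passes through a state of cost $0$ and then enters an absorbing state of cost $1$. Unused states are absorbing with cost $0$. Every cost is known one step ahead, so $J^\pi$ is the expected discounted cost, whatever $\varrho$ is. For $0<d\le1/(2\sqrt H)$, choose
\begin{equation}\label{eq:pq}
q=\frac1{4H},\qquad\vartheta(p)=\vartheta(q)-d,\qquad\text{so that}\qquad q-p=\sin d\,\sin(2\vartheta(q)-d)\ge\frac d{4\sqrt H}.
\end{equation}
Here we take $d=d_N$. The optimal value at $i$ is $v(p)=\gamma H-\gamma/(1-\gamma+\gamma p)$. A wrong action has advantage
\[
\Gamma=\gamma(q-p)(\gamma H-v(p))=\frac{\gamma^2(q-p)}{1-\gamma+\gamma p}\ge\frac{\sqrt H\,d_N}{20}.
\]
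Now let $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$ and simulate the policy from $\iota$. The average loss is $\Gamma H\Pr(s_T=\iota,\,a_T\ne a_\iota^*)$. We have $\Pr(s_T=\iota)\ge(1-\gamma)/(1-\gamma+\gamma q)\ge4/5$, and Lemma \ref{lem:test} gives $\Pr(a_T=a_\iota^*)\le11/16$. The loss is therefore at least $9\Gamma H/80\ge\sqrt{H^3/N}/c$.

The larger of the two bounds is at least $\cE(N)/c$. For coherent $\varrho$, Proposition \ref{prop:mod} allows us to replace $\cY$ by $\{0,1\}$ at the price of a factor $6$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:angle}]
Let $\theta=\vartheta(b)$ and suppose $d=\vartheta(b')-\theta>0$. Then $b'-b=\sin d\,\sin(2\theta+d)$. Concavity of the sine on $[0,\pi]$ gives $\sin(2\theta+d)\ge\frac12\sin2\theta=\sqrt{b(1-b)}$. Since $2\theta+d\in[d,\pi-d]$, also $\sin(2\theta+d)\ge\sin d$. Hence $b'-b\ge\frac12\sin d\,(\sqrt{b(1-b)}+\sin d)$. The hypothesis forces $\sin d\le2r$, so $d\le\pi r$.
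\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We use Bernstein's inequality and its empirical version \citep[Theorem 4]{mp} in the following combined form. If $Z:\cS\to[-M,M]$ is fixed and $\ell\ge1$, then with probability at least $1-6e^{-\ell}$,
\begin{equation}\label{eq:bern}
|(p-\widehat p)Z|\le c\sqrt{\ell\min\{pZ^2,\widehat pZ^2\}/N}+cM\ell/N.
\end{equation}
Let $n=\lceil\log_2N\rceil$.

\emph{Part (i): chaining.} Let $\mathcal G$ be a class of functions $\cS\to[-1,1]$ that has a sup-norm $\varepsilon$-net of size at most $e^{D/\varepsilon}$ for each $\varepsilon\in(0,1]$. Put $\ell=2D+\ln(12/\delta)$ and $r_0^2=cn^2\ell/N$. We claim that with probability at least $1-\delta$, for both orderings,
\begin{equation}\label{eq:chain}
|(p'-p'')Y|\le r_0\sqrt{p''|Y|}+r_0^2\qquad\text{for all }Y\in\mathcal G.
\end{equation}
Set $Y_0=0$. For $j\ge1$, take a net point within $2^{-j}$ of $Y$, and move each of its values toward zero by $2^{-j}$, stopping at zero. The result $Y_j$ lies between $0$ and $Y$ pointwise, and $|Y-Y_j|\le2^{1-j}$. Thus $Z_j=Y_j-Y_{j-1}$ satisfies $|Z_j|\le\min\{|Y|,2^{2-j}\}$, and $p''Z_j^2\le2^{2-j}p''|Y|$. There are at most $e^{2^{j+1}D}$ possible functions $Z_j$. Apply \eqref{eq:bern} to each with $2^j\ell$ in place of $\ell$. The total failure probability is at most $6\sum_{j\ge1}(\delta/12)^{2^j}\le\delta$. Each level contributes at most $c\sqrt{\ell\,p''|Y|/N}+c\ell/N$. Summing over $j\le n$ and using $|Y-Y_n|\le2/N$ proves \eqref{eq:chain}.

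\emph{Part (ii): clipped lower envelopes.} For nondecreasing $f:\{y_0,\dots,y_K\}\to[-1,1]$, $w_0\in[0,1]$ and $z\in\{1,1/2,\dots,2^{-n}\}$, define
\[
h^z(s)=\min\Big\{z,\ \min_a\big(\max\{f(C(s,a)),-z\}+w_0g_0(s,a)\big)\Big\}\in[-z,z].
\]
Since $g_0\ge0$, this function is unchanged if $f$ is clipped to $[-z,z]$. Rounding the clipped $f$ and $w_0$ down to multiples of $\varepsilon z/2$ changes $h^z$ by at most $\varepsilon z$. The rounded $f$ is nondecreasing with at most $6/\varepsilon$ levels, so it has at most $(K+2)^{6/\varepsilon}$ possible forms. The rounded $w_0$ has at most $5N/\varepsilon$. Hence, for each $z>2^{-n}$, Part (i) applies to the class of functions $(h^z-h^{z/2})/(2z)$ with $D=c\ln(2KN)$. Take a union bound over $z$ and set $r_0^2=c\ln^3(2KN/\delta)/N$. With probability at least $1-\delta$, for all $f$, $w_0$ and $z>2^{-n}$,
\begin{equation}\label{eq:layer}
|(p'-p'')(h^z-h^{z/2})|\le r_0\sqrt{2z\,p''|h^z-h^{z/2}|}+2zr_0^2.
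\end{equation}

\emph{Part (iii): duality.} Work on this event. Fix $\sigma$, put $b=p''\sigma g^W$, and let $w$ be a probability vector on $\{0,\dots,K\}$. Let $i_k=\mathbf 1\{b_k>1/2\}$. Since $g_0\le1/2$, we have $i_0=0$. Define
\[
F=\sum_kw_k(g_k-i_k),\qquad U=\sum_kw_k|g_k-i_k|,\qquad v=\sum_kw_k\sqrt{b_k(1-b_k)}.
\]
Then $F=f(C)+w_0g_0$ for a function $f$ as in Part (ii), and $|f(C)|+w_0g_0\le U\le1$. We have $p''\sigma(g_k-i_k)^2\le|b_k-i_k|\le2b_k(1-b_k)$, so Minkowski's inequality gives $p''\sigma U^2\le2v^2$. Let $h(s)=\min_aF(s,a)=h^1(s)$, and let $\xi=p''\sigma F-p''h\ge0$.

For every $(s,a)$ we claim that
\[
|h^z(s)-h(s)|\le F(s,a)-h(s)+[U(s,a)-z]_+.
\]
If $h^z(s)\ge h(s)$, this follows from $h^z(s)\le F(s,a)+[-f(C(s,a))-z]_+$. Otherwise $h^z(s)=z$, and $h(s)-z\le F(s,a)-z\le U(s,a)-z$. Average the claim under $p''\sigma$ and use $[U-z]_+\le U^2/(4z)$. This gives $p''|h^z-h|\le\xi+v^2/(2z)$, and therefore
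\[
2z\,p''|h^z-h^{z/2}|\le4z\xi+3v^2.
\]
Sum \eqref{eq:layer} over the $n$ values of $z$, and note that $|h^{2^{-n}}|\le1/N$. We obtain
\[
(p'-p'')h\le7r_0\sqrt\xi+2nr_0v+4r_0^2+2/N\le\xi+r_1v+r_1^2,\qquad r_1=5nr_0.
\]
Since $p'h=\min_{\sigma'}p'\sigma'F$ and $p''h+\xi=p''\sigma F$, this says that
\[
\min_{\sigma'}\sum_kw_k\Big(p'\sigma'g_k-b_k-r_1\sqrt{b_k(1-b_k)}-r_1^2\Big)\le0\qquad\text{for every }w.
\]
By the minimax theorem, one rule $\sigma'$ makes all the terms in parentheses nonpositive. By \eqref{eq:angle}, $p'\sigma'g^W\preceq_{4r_1}b$. Finally, $(4r_1)^2\le c\ln^5(2KN/\delta)/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
We use the notation of Algorithm \ref{alg}. Let $m_{k,i}=p\sigma^ig_k$ be the conditional mean of $G_{k,i}$. The rule $\sigma^i$ minimizes $\sum_k\beta_kw_{k,i-1}(p\sigma g_k-b_k)$ over $\sigma$, and some rule makes this sum nonpositive. Hence $\sum_kw_{k,i}$ is a supermartingale. The positive variables
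\[
M_k=\prod_{i=1}^N\frac{1-\beta_k(G_{k,i}-b_k)}{1-\beta_k(m_{k,i}-b_k)}
\]
have mean one. By Markov's inequality, with probability at least $1-\delta$, all $w_{k,N}$ and $M_k$ are at most $2(K+1)/\delta\le e^{Nr^2/64}=e^{N\beta_k^2v_k}$.

Fix $k$ and drop it from the notation. Let $Y=N^{-1}\sum_i(G_i-b)$ and $\bar m=N^{-1}\sum_im_i=p\bar\sigma g_k$. For $G\in[0,1]$ we have $(G-b)^2\le b(1-b)+(1-2b)(G-b)$, so $N^{-1}\sum_i(G_i-b)^2\le v+|Y|$. We also have $\beta\le1/8$, and $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. Taking logarithms in the two bounds therefore gives
\[
Y-\beta|Y|\le2\beta v,\qquad\bar m-b\le Y+\beta|Y|+2\beta v.
\]
The first inequality yields $[Y]_+\le3\beta v$. The second then yields $\bar m-b\le8\beta v=r\sqrt v\le r\sqrt{b(1-b)}+r^2$. Now apply \eqref{eq:angle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
Let $\Theta$ have density $w(\theta)=\sin2\theta$ on $[0,\pi/2]$, so that $\Pr(\Theta<\theta)=\sin^2\theta$ there. For real $\theta$, let $q(\theta)=y_k$, where $k$ is the number of indices $j\ge1$ with $\theta<\vartheta(\mu([y_j,1]))$. Then $q(\Theta)$ has law $\mu$. By the hypothesis, the law $\nu'$ of $q(\Theta-r)$ stochastically dominates $\nu$. It remains to bound $d(\mu,\nu')$.

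Extend $w$ by zero, which makes it $2$-Lipschitz on $\mathbb R$. The function $(\sqrt{w(\theta)}-\sqrt{w(\theta+r)})^2$ vanishes outside $[-r,\pi/2]$. It is at most $2r$ everywhere and at most $4r^2/\sin2\theta$ on $[r,\pi/2-r]$. Its integral is thus at most $6r^2+4r^2\ln\cot r\le6r^2\ln(e/r)$. Applying $q$ does not increase the Hellinger distance, so $\|\sqrt\mu-\sqrt{\nu'}\|_2^2$ obeys the same bound. An angle in $[0,\pi/2]$ is at most $1.12$ times its chord. Hence $d(\mu,\nu')\le3r\sqrt{\ln(e/r)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:npg}]
We keep $r$, $\hW$, $V$, $v_x$ and $\hJ$ from the proof of Theorem \ref{thm:upper}. Write $h_\eta=h_\eta^{\hW}$ and $r_\alpha=r/\sqrt\alpha\le1$. By \eqref{eq:h},
\[
G(x,\eta):=\lambda\eta+\hP_xh_\eta-\hW(x)\ge0.
\]
The functions $\hJ$ and $h_\eta$ are the optimal values of the empirical augmented MDP with $\eta\in[0,1]$. Let $A_t\ge0$ be the advantage of the action $(a_t,\eta_{t+1})$ relative to these values, that is, its optimal $Q$-value minus the optimal value of the state. By \eqref{eq:h}, $A_t\ge\gamma G(x_t,\eta_{t+1})$.

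\emph{Optimization error.} The function $h_\eta$ is nonincreasing in $\eta$. Rounding $\eta$ up to the grid thus raises the minimum in \eqref{eq:h} by at most $1/N$, and it raises the optimal values by at most $H/N$. The entropy term lowers any value by at most $H\tau\ln(A(N+1))=H/N$. For our parameters, Theorem 4 and Remark 1 of \citet{yy}, which build on \citet{cen}, show that the soft values of $\pi^{(k)}$ are within $c\gamma^k\bar Q$ of optimal, both at the first step and at later steps. Here $\bar Q$ is any common bound on $\tau\ln(A(N+1))$ and on the sup-norms of the initial and optimal soft $Q$-functions. The augmented costs are at most $2/\alpha$, so we may take $\bar Q=3H/\alpha$.

For $k\ge cH\ln(N/\alpha)$, the empirical value of $\pi=\pi^{(k)}$ is therefore within $3H/N$ of $\hJ$ and $h_\eta$ at every state. The expected advantage at a state is at most the suboptimality there. Hence $\E A_t\le3H/N$ for every $t$, also under the true dynamics.

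\emph{Statistical error.} Decompose $h_\eta=\gamma V+f+f_\eta$, where $f=h_1-\gamma V\in[0,1]$ and $f_\eta=h_\eta-h_1\in[0,\lambda/\alpha]$. Apply \eqref{eq:bern} to the analogues of $f$ and $f_\eta$ built from $W^{x,u}$, for all $x$ and all grid values of $u$ and $\eta$. Passing to $\hW$ changes these functions by at most $2H/N$. For any $Z\in[0,\lambda/\alpha]$,
\[
r\sqrt{\hP_xZ^2}+\lambda r^2/\alpha\le r_\alpha\sqrt{\lambda\hP_xZ}+\lambda r_\alpha\le r_\alpha(\hP_xZ+2\lambda).
\]
So with probability at least $1-\delta/2$, for all $x$ and all grid values $\eta$,
\[
(P_x-\hP_x)(f+f_\eta)\le r_\alpha(\hP_xf_\eta+2\lambda)+cr\sqrt H.
\]
Although $f_\eta$ can be as large as $\lambda/\alpha$, its mean is small for a good choice of $\eta$:
\[
\hP_xf_\eta=G(x,\eta)-G(x,1)+\lambda(1-\eta)\le G(x,\eta)+\lambda.
\]
On the intersection with the event of Step 1, Eq.~\eqref{eq:V} now gives
\[
(P_x-\hP_x)h_\eta\le r\sqrt{v_x}+cr\sqrt H+3\lambda r_\alpha+G(x,\eta).
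\]
Telescope along a trajectory of $\pi$ in the true augmented MDP and use \eqref{eq:var}:
\begin{align*}
\bar J^\pi(s)-\hJ(s)&=\sum_{t\ge1}\gamma^{t-1}\E\big[A_t+\gamma(P_{x_t}-\hP_{x_t})h_{\eta_{t+1}}\big]\\
&\le6H^2/N+crH^{3/2}+3\lambda Hr_\alpha\le crH^{3/2}+3\lambda Hr_\alpha.
\end{align*}
The first inequality of \eqref{eq:sandwich} and Proposition \ref{prop:mod} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:critic}]
Use the horizon family with a single decision state. Let all actions have leaving probability $p$ in one MDP and $q$ in the other, as in \eqref{eq:pq} with $d=1/(2\sqrt{\max\{n,H\}})$. The first two values of $C$ along a trajectory are zero. For $t\ge3$, the uniform policy makes $\eta_t$ independent of $s_t$ with mean $1/2$. The soft $Q$-values at the decision state therefore differ between the two MDPs by
\[
\Big(1-\lambda+\frac\lambda{2\alpha}\Big)(v(q)-v(p))\ge\frac\lambda{2\alpha}\cdot\frac{\gamma^2(q-p)}{(1-\gamma+\gamma q)^2}\ge\frac\lambda{100\alpha}\min\Big\{H,\sqrt{H^3/n}\Big\}.
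\]
By \eqref{eq:hell}, the two laws of the data are within total variation $1/2$. Hence, in one of the two MDPs, the estimator errs by at least half this difference with probability at least $1/4$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Only the first root action has a random transition. We write $P$ and $\hP$ for its true and empirical laws. Call a law $p$ on the middle states \emph{regular} if its first four masses are within $\varepsilon_0$ of those of $P$, and each other mass lies in $[0.2/m,0.6/m]$. Here $\varepsilon_0\le0.005$ is an absolute constant fixed in Part (ii). Let $p_0$ be the first mass and put $\chi_p=1-10p_0\in[0.15,0.25]$. Note that $\chi_P=0.2$.

\emph{Part (i): a lower bound on the cost of a cycle.} Fix a regular $p$ and a rule. Let $M(u)$ be the integral over $[0,u]$ of the quantile function of $Z$. Then $\CVaR_u(1-Z)=1-M(u)/u$, and this equals $1$ at $u=1/20$. Hence
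\[
\varrho(1-Z)=1-\chi/10,\qquad\text{where}\quad\chi=\min_{u\in[0.1,1]}M(u)/u^2.
\]
Every rule has $\Pr(Z=0)=p_0$ and $\Pr(Z\le0.1)\ge0.1$. Thus $M(0.1)=0.1(0.1-p_0)$, and $M(u)\ge0.1(u-p_0)\ge0.01u^2$ on $[0.1,1]$. It follows that $0.01\le\chi\le\chi_p$. For $z>0.1$, taking $u=\Pr(Z\le z)\ge0.1$ gives
\begin{equation}\label{eq:parab}
\E[z-Z]_+=zu-M(u)\le zu-\chi u^2\le\frac{z^2}{4\chi}.
\end{equation}
Let $b\le0.0144$ be the average of the numbers $z_j^2/4$. The cost of a cycle, discounted to its middle step, is
\[
\varrho(1-Z)+10^{-4}\gamma(1-\E f(Z))\ge F(\chi):=1-\frac\chi{10}+10^{-4}\gamma\Big(1-\frac b\chi\Big).
\]
For $\chi\ge0.01$ we have $F'(\chi)\le-1/20$. In particular, the cost is at least $F(\chi_p)$.

\emph{Part (ii): the optimal rules.} We show that $F(\chi_p)$ is attained. Put $u_j=z_j/(2\chi_p)$. Give mass $u_j-u_{j-1}=0.02/(\chi_pm)$ to each $\zeta_j$. Give masses $a_1$ and $a_2$ to the values $0.1$ and $0.14$, where
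\[
p_0+a_1+a_2=u_0,\qquad0.1a_1+0.14a_2=\chi_pu_0^2,
\]
and put the remaining mass at $1$. For $p=P$, the solution is $a_1=0.22$ and $a_2=0.2$. It satisfies the strict inequalities
\[
0.04<a_1<0.28,\qquad0<a_2<0.24,\qquad0.1a_1>\chi_p(p_0+a_1)^2.
\]
The first two say that the menus can supply these masses. By continuity, the corresponding inequalities hold for all regular $p$ if $\varepsilon_0$ is small. Also $0.02/(\chi_pm)<0.2/m$, so some rule produces this law.

For this law, $M$ is piecewise linear. It meets the parabola $\chi_pu^2$ at $u=0.1$ and at every $u_j$, because the chord from $u_{j-1}$ to $u_j$ has slope $\zeta_j$. It lies above the parabola at its only other breakpoint in $[0.1,1]$, namely $p_0+a_1$. After $u_m$ it has slope $1>2\chi_p$. Hence $\chi=\chi_p$, and \eqref{eq:parab} is an equality at every $z_j$. The cost of this rule is $F(\chi_p)$.

Consequently, every optimal rule has $\chi=\chi_p$ and equality in \eqref{eq:parab} at every $z_j$. No menu contains $z_j$, so both ends of \eqref{eq:parab} are differentiable there, and their derivatives must agree. This gives $\Pr(Z\le z_j)=u_j$. Every optimal rule therefore gives each $\zeta_j$ the mass $0.02/(\chi_pm)$.

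\emph{Part (iii): the true loss.} Suppose $\hP$ is regular, and let $\sigma$ be an optimal rule for $\hP$. Let $e$ be the sum of the absolute errors of the first four masses. For the other states, let $\varepsilon_j=\hP(j)/P(j)-1\in[-\frac12,\frac12]$. With $z=z_m$, define
\[
U=\frac1m\sum_{j=1}^m(z-\zeta_j)\varepsilon_j,\qquad Q=\frac1m\sum_{j=1}^m(z-\zeta_j)\varepsilon_j^2.
\]
The true mass of $\zeta_j$ is its empirical mass times $1/(1+\varepsilon_j)\ge1-\varepsilon_j+\frac23\varepsilon_j^2$. By Part (ii),
\[
\E_{P\sigma}[z-Z]_+\ge\frac{z^2}{4\chi_{\hP}}-e+\frac{0.02}{\chi_{\hP}}\Big(\frac23Q-U\Big)\ge\frac{z^2}{4\chi_P}+\frac Qc-c(e+|U|).
\]
Let $\chi\in[0.01,\chi_P]$ be the parameter of $\sigma$ under $P$. By \eqref{eq:parab}, the left side is at most $z^2/(4\chi)\le z^2/(4\chi_P)+c(\chi_P-\chi)$. The true excess cost of the cycle is therefore at least
\[
F(\chi)-F(\chi_P)\ge\frac{\chi_P-\chi}{20}\ge\frac Qc-c(e+|U|).
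\]
A regular $\hP$ has the same support as $P$. An empirically optimal policy must thus use an optimal rule for $\hP$ in every cycle that can occur in the true MDP. The cycles have total weight $\gamma/(1-\gamma^3)\ge H/6$.

It remains to take expectations. We have $\E\varepsilon_j^2=(2.5m-1)/N$, so $\E Q\ge0.03\,m/N$. The quantities $e$ and $U$ are built from sampling errors of five fixed bounded functions, so $\E(e+|U|)\le c/\sqrt N$. By Hoeffding's inequality and the Chernoff bound, $\hP$ fails to be regular with probability at most $8\exp(-2N\varepsilon_0^2)+2m\exp(-N/(30m))$. This is at most $m^{-3}$ when $N\ge cS\ln S$. Since $Q\le m^2$ always, this event contributes at most $1/m\le c/\sqrt N$ to $\E Q$. The loss is nonnegative on it. The expected loss at the root is hence at least
\[
\frac H6\Big(\frac m{cN}-\frac c{\sqrt N}\Big).
\]
Since $m\ge S/12$, this is at least $HS/(cN)$ when $N\le S^2/c$, after enlarging $c$.
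\end{proof}

\section{Detailed Algorithm}\label{app:alg}
Algorithm \ref{alg} is the routine used in Lemma \ref{lem:realize}. It follows the potential method of \citet{djsw} for online resource allocation, with a learning rate adapted to the variance of each coordinate. It specifies an action distribution at every state, including states that were never sampled.

\begin{algorithm}[ht!]
\caption{Learning a Rule That Meets a Target}\label{alg}
\begin{algorithmic}[1]
\STATE Input: features $g=g^W$, a target $b$, a radius $r$, and $N$ draws from $p$.
\STATE For $k=0,\dots,K$, set $v_k=b_k(1-b_k)+r^2$, $\beta_k=r/(8\sqrt{v_k})$ and $w_{k,0}=1$.
\FOR{$i=1,\dots,N$}
\STATE For every state $s$, choose $\sigma^i(s)\in\arg\min_a\sum_k\beta_kw_{k,i-1}g_k(s,a)$.
\STATE Observe the next draw $s^i$ and set $G_{k,i}=g_k(s^i,\sigma^i(s^i))$ for all $k$.
\STATE Set $w_{k,i}=w_{k,i-1}\big(1+\beta_k(G_{k,i}-b_k)\big)$ for all $k$.
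\ENDFOR
\STATE Return $\bar\sigma(a|s)=N^{-1}\sum_{i=1}^N\mathbf 1\{\sigma^i(s)=a\}$.
\end{algorithmic}
\end{algorithm}

\end{document}
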